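# Self-Training under Expansion in Polynomial Time: Competing with Fixed-Depth Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The expansion assumption is a leading explanation of why self-training succeeds in unsupervised domain adaptation (UDA). For deep networks, however, its guarantees concern the global minimizer of a nonconvex objective. We show that a guarantee of this kind can be attained in time polynomial in the input dimension. We assume Euclidean expansion within each class, common class priors that are bounded below, and source classes at bounded distance from each other. Our algorithm outputs a polynomial classifier whose target error is at most $2\,\mathrm{OPT}+60(q+\eta)/\epsilon+\delta$. Here $(q,\epsilon)$ are the expansion parameters and $\eta$ is the rate of adversarially inserted examples. $\mathrm{OPT}$ is the best margin-based self-training loss of a network of fixed depth, bounded spectral norms and arbitrary width, whose units are smooth or are ReLUs with constant Gaussian noise in their biases. The exponent of the running time depends on $\delta$ and the other fixed parameters, but not on the width, $q$ or $\eta$. Assuming that Continuous LWE is hard, neither the noise in the ReLU units nor the bound on the distance between classes can be removed, even with two hidden layers and a linearly separable source.

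## 1 Introduction

In UDA, a learner receives labeled source examples and unlabeled target examples, and must predict on the target. Self-training asks for a model that fits the source and is confident and locally consistent on both domains. Its theory rests largely on *expansion* [1, 2]. If every sizable part of a class has many neighbors in the rest of that class, a consistent model cannot split the class, so source labels spread to the target.

Liu, Wang and Long [3] analyze Cycle Self-Training (CST) in this framework. Their analysis ties the model to the geometry of the data: neighborhoods are metric balls, the model is Lipschitz in the same metric, and confidence therefore implies consistency. They bound the target error of a minimizer of their objective, and find experimentally that sharpness-aware training helps. They leave poisoned unlabeled data [4] to future work.

These results show that a good minimizer would adapt. They do not show that anything comparable can be computed. Existing analyses of efficient self-training mostly concern linear models under specific distributional assumptions [5, 6, 7].

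In this work, we show that the link between expansion and Lipschitz networks also makes the problem tractable. Our algorithm, *Certified Self-Training* (CertST), rests on two approximation theorems.

- On an expanding distribution, a network of fixed depth and bounded spectral norms, with smooth or noisy ReLU units, is close to a polynomial whose degree depends on neither the dimension nor the width.
- On any sample that passes a certain eigenvalue test, the truncation of such a polynomial to $[0,1]$ is again close to a polynomial of bounded degree. This limits the influence of poisoned examples and of the part of the data that does not expand.

If the classes have common priors bounded below and lie at bounded distance, CertST competes in polynomial time with the best such network (Theorem 1). To our knowledge, this is the first polynomial-time guarantee under expansion against deep networks of unrestricted width.

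We also give two hard cases under a lattice assumption (Theorem 4). In one, the ReLU network is not required to tolerate noise. In the other, the classes are far apart. In both, the minimizer of the population objective is nearly perfect, yet no efficient algorithm reaches error $0.49$.

## 2 Preliminaries

Let $P$ and $Q$ be the source and target distributions on $\mathbb R^d\times[K]$, with class conditionals $P_i$ and $Q_i$. Put $\mu=\frac12(P+Q)$ and $\mu_i=\frac12(P_i+Q_i)$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor. Let $\mathcal N_r(x)$ be the closed ball of radius $r$ around $x$, let $\mathcal N_r(A)=\bigcup_{x\in A}\mathcal N_r(x)$, and let $\mathcal N=\mathcal N_\xi$.

**Assumption 1 (expansion).** For some $q\ge0$ and $\epsilon\in(0,1]$, every class $i$ and every Borel set $A$ with $q<\mu_i(A)\le\frac12$ satisfy $\mu_i(\mathcal N(A)\setminus A)\ge\epsilon\,\mu_i(A)$.

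This follows from $(q,\epsilon)$-constant expansion [3, Definition 1] in the Euclidean metric, read as including sets of mass exactly $\frac12$. The case $q=0$ is multiplicative expansion [1].

**Assumption 2 (balance and proximity).** For all $i$, $P(y=i)=Q(y=i)\ge\beta>0$. For all $i,j$, some coupling of $x\sim P_i$ and $x'\sim P_j$ has $|x-x'|\le D$ with probability at least $\frac12$.

Proximity holds if the source classes are within Wasserstein distance $D/2$. Inputs may have norm of order $\sqrt d$ and need not have a density. The supports of $P$ and $Q$ may be disjoint.

**Data.** Each of $n$ *clean* examples is drawn from $P$ or $Q$ by a fair coin. The domain is revealed, and the label is revealed only for source examples. An adversary then inspects the sample and inserts at most $\eta n$ arbitrary labeled or unlabeled examples, where $\eta\le1$.

**Networks.** A network with $L$ hidden layers computes $h^0=x$,

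$$u^l=W^lh^{l-1}+b^l+\sigma^l\odot\zeta^l,\qquad h^l_j=\varphi^l_j(u^l_j),\qquad f_\zeta(x)=W^{L+1}h^L+b^{L+1},$$

where $\zeta$ is standard Gaussian and $\sigma^l_j\in[0,1]$. For $B\ge1$ and $\sigma\in(0,1]$, the class $\mathcal F(L,B,\sigma)$ contains the networks in which every $W^l$ has spectral norm at most $B$ and each unit is of one of two kinds:

- *smooth:* $|\varphi'|\le1$ and $\varphi'$ is 1-Lipschitz, with no noise required;
- *noisy ReLU:* $\varphi(t)=t_+$ and $\sigma^l_j\ge\sigma$.

Widths and biases are unrestricted. Smooth units include tanh, softplus and the identity, so skip connections are allowed.

**Objective.** Let $\mathcal M(v,i)=v_i-\max_{j\ne i}v_j$. Call $x$ *stable* for $f_\zeta$ if some class $i$ has $\mathcal M(f_\zeta(x'),i)\ge\gamma$ for all $x'\in\mathcal N(x)$. Define

$$\mathcal L(f)=\mathbb E_\zeta\Big[P\big(\mathcal M(f_\zeta(x),y)<\gamma\big)+\tfrac2\epsilon\,\mu\big(x\text{ is not stable for }f_\zeta\big)\Big],\qquad \mathrm{OPT}=\inf_{f\in\mathcal F(L,B,\sigma)}\mathcal L(f).$$

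For a ReLU network, averaging over $\zeta$ asks for a solution that is flat under random perturbation of its biases.

### 2.1 Limitations of Direct Polynomial Approximation

One could try to replace every activation by a polynomial and then fit a polynomial to the data. Two difficulties arise.

**Errors grow with the width.** An error $\tau$ in each of $m$ units can become $\tau\sqrt m$ in the next layer. The required degree then grows with $m$.

**Polynomials are unbounded.** Assumption 1 says nothing about a part of each class of mass $q$. A polynomial that is accurate elsewhere may be huge there, or on inserted examples. These points can then dominate a convex loss.

## 3 Approach

CertST first deletes examples until the sample passes a test. It then minimizes a convex self-training loss over polynomials.

### 3.1 Certifying the Sample

For a polynomial $p$ and a finite sample $S$, define

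$$\Gamma p(x)=\sum_{m\ge1}\frac{|\nabla^mp(x)|^2}{(m-1)!},\qquad \mathcal E_S(p)=\mathbb E_S\big[|p|^2+\Gamma p\big].$$

For vector-valued $p$ we sum over coordinates. Taylor's formula and Cauchy–Schwarz give

$$|p(x')-p(x)|\le e^{r^2/2}\sqrt{\Gamma p(x)}\qquad\text{for }x'\in\mathcal N_r(x).\tag{1}$$

**Definition 1.** $S$ is *$(k,\Lambda)$-certified* if $\mathrm{Var}_S(p)\le\Lambda\,\mathbb E_S\Gamma p$ for every real polynomial $p$ of degree at most $k$.

Checking this is a generalized eigenvalue problem of size $d^{O(k)}$. If the check fails, a level set of the violating polynomial is poorly connected to the rest of the sample, and we delete it.

### 3.2 Convex Consistency Training

For $p:\mathbb R^d\to\mathbb R^K$, let $\mathrm{osc}\,p(x)=\max_{x',x''\in\mathcal N(x)}\|p(x')-p(x'')\|_\infty$. The loss on an example $z$ with input $x$ is

$$\ell(p,z)=2\cdot\mathbb I(z\text{ is from the source})\,\|p(x)-e_y\|_\infty+\tfrac2\epsilon\,\mathrm{osc}\,p(x).$$

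The objective $L_S(p)=\frac1n\sum_{z\in S}\ell(p,z)$ is convex. Set

$$r=\max\{\xi,D\},\qquad\epsilon_0=\epsilon\beta/400,\qquad\Lambda=2+72e^{r^2}/\epsilon_0^2.$$

The radius $\rho=O(\sqrt d)$ and the constants $k,R,T$ are chosen in Appendix A.4. We write $S(A)$ for the fraction of $S$ that lies in $A$.

**Algorithm 1: Certified Self-Training**

1. Let $S$ contain the examples that have more than half of the sample within distance $2\rho$.
2. While $S$ is not $(k,\Lambda)$-certified:
   - Take a violating $p$. Shift, scale and sign it so that its median on $S$ is $0$, $\mathbb E_S\Gamma p=1$, and $\mathbb E_Sp_+^2>\Lambda/2$.
   - For $t\ge0$ put $A_t=\{p>t\}$ and $A_t^+=\{p+e^{r^2/2}\sqrt{\Gamma p}>t\}$. Among the $t$ with $S(A_t^+)\le(1+\epsilon_0/2)S(A_t)$, choose one that maximizes $S(A_t)$. Delete $A_t^+$ from $S$.
3. Start from $p=0$ in the space of $K$-tuples of polynomials of degree at most $k$, with squared norm $\mathcal E_S$. Repeat $T$ times:
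   - For each example, find two neighbors that nearly attain $\mathrm{osc}\,p(x)$.
   - Take the resulting approximate subgradient step on $L_S$, and project onto $\{\mathcal E_S\le R\}$.
4. Let $\hat p$ be the average iterate. Predict $\arg\max_i\hat p_i(x)$.

## 4 Theoretical Analysis

We state the guarantee, the two approximation theorems behind it, and the hard cases. All proofs are in Appendix A. Running time counts real arithmetic operations, with symmetric eigenvalue problems solved at polynomial cost.

### 4.1 CertST Works in Polynomial Time under Expansion

**Theorem 1.** Fix $L,B,\sigma,\gamma,\xi,\epsilon,\beta,D$ and $\delta\in(0,1)$. There is a constant $c$, depending only on these, such that the following holds for all $d\ge2$, $q$ and $\eta$. Under Assumptions 1 and 2, CertST uses at most $d^c$ examples and time, and with probability at least $0.9$,

$$\mathrm{Err}_Q(\hat p)\le2\,\mathrm{OPT}+\frac{60(q+\eta)}{\epsilon}+\delta.$$

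The algorithm does not need to know $q$ or $\eta$.

**Main insights.** The depth, norms and margin affect the running time, but not the constants 2 and 60. The benchmark includes representation learning, since OPT optimizes all layers on both domains.

The benchmark is also bounded by a Tsallis entropy objective of the kind used in [3]. Let $\Delta=\gamma+2B^{L+1}\xi$. At an unstable point the top two logits differ by less than $\Delta$. For $\alpha\in(0,2]$, the Tsallis entropy of the softmax output $v$ then satisfies $S_\alpha(v)\ge1-\sum_iv_i^2\ge1-\max_iv_i\ge1/(1+e^\Delta)$. Hence

$$\mathrm{OPT}\le\inf_f\ \mathbb E_\zeta\Big[P\big(\mathcal M(f_\zeta(x),y)<\gamma\big)+\tfrac{2(1+e^\Delta)}\epsilon\,\mathbb E_\mu S_\alpha\big(\mathrm{softmax}f_\zeta(x)\big)\Big].$$

### 4.2 Approximation Independent of Dimension and Width

Consistency involves whole neighborhoods. For a distribution $\nu$, we therefore measure errors by

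$$\|G\|_{s,\nu}=\Big(\mathbb E_{x\sim\nu}\sup_{x'\in\mathcal N_r(x)}\mathbb E_\zeta|G(x',\zeta)|^s\Big)^{1/s},$$

where $G$ need not depend on $\zeta$.

**Theorem 2.** Fix $L,B,\sigma,r$, $\epsilon_0\in(0,1]$ and $\delta>0$. There are $k_0,R_0$ such that the following holds in every dimension. Suppose $\nu(\mathcal N_r(A)\setminus A)\ge\epsilon_0\nu(A)$ whenever $\nu(A)\le\frac12$. Then for every scalar $f\in\mathcal F(L,B,\sigma)$, some polynomial $p$ of degree at most $k_0$ satisfies

$$\|\mathbb E_\zeta f_\zeta-p\|_{2,\nu}\le\delta,\qquad\mathbb E_\nu\Gamma p\le R_0.$$

The proof removes layers from the top down. After each replacement of activations, it restores the expected derivatives of all orders. The remaining errors then combine in $\ell_2$, which spectral norms control.

**Theorem 3.** Fix $r,\Lambda,t,R_1$, $s\ge1$, $\delta>0$, and a bounded continuous $\Psi:\mathbb R^M\to\mathbb C$. There are $k,R$ such that the following holds in every dimension. Suppose $S$ is $(k,\Lambda)$-certified and $p_1,\dots,p_M$ are real polynomials of degree at most $t$ with $\mathcal E_S(p_j)\le R_1$. Then some complex polynomial $p$ of degree at most $k$ satisfies

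$$\|\Psi(p_1,\dots,p_M)-p\|_{s,S}\le\delta,\qquad\mathcal E_S(p)\le R.$$

Theorem 3 assumes nothing about where $S$ came from. We apply it with $\Psi$ equal to truncation to $[0,1]$. Up to a small total error, each bad example that survives then costs only $O(1/\epsilon)$.

### 4.3 Hard Cases for Sharp Networks and Distant Classes

**Assumption 3 (Continuous LWE).** Let $v$ be a uniformly random unit vector in $\mathbb R^N$, and let $a\sim\mathsf N(0,I_N)$ and $e\sim\mathsf N(0,N^{-2})$. No polynomial-time algorithm distinguishes, with constant advantage, independent samples $(a,\ \sqrt N\langle v,a\rangle+e\bmod1)$ from samples whose second entry is uniform and independent of $a$.

Bruna, Regev, Song and Tang [8] show that such a distinguisher would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors.

**Theorem 4.** Suppose Assumption 3 holds. There are absolute constants $\gamma,\xi,\epsilon>0$ and two families of problems with the following properties. Each problem has two balanced classes, a linearly separable source and no poisoning, and satisfies Assumption 1 with $q=0$. Some noiseless network with two hidden layers and spectral norms at most 4 has $\mathcal L(f)=o(1)$ as $d\to\infty$.

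- In the first family, the units are ReLUs and Assumption 2 holds with $D=6$.
- In the second family, the units are smooth and Assumption 2 holds with $D=d^{1/4}$.

For neither family is there a polynomial-time algorithm that, on every problem, outputs an efficiently evaluable classifier of target error at most $0.49$ with probability $2/3$.

Thus, for ReLU networks, flatness separates the tractable problem from a hard one even when expansion, margin and spectral norms are all held constant.

## 5 Related Work

**Self-Training.** Expansion was introduced to this setting by Wei et al. [1] and adapted to domain shift by Cai et al. [2] and Liu et al. [3]. These works do not address optimization. Lemma 7 below is a level-set version of their propagation argument. Our consistency loss is a nonlocal total variation of the kind studied in [9]. Iterative self-training of linear models is analyzed in [5, 6, 7].

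**Learning networks through polynomials.** Chandrasekaran et al. [10] learn networks under distribution shift. Their learner makes no assumption on the target marginal, but it may reject. For sub-Gaussian sources, its exponent grows with the width of the first layer. Daniely et al. [11] approximate random networks by polynomials. Ren et al. [12] use approximations of polylogarithmic degree for constant-depth networks. Koehler and Wu [13] give quantitative approximation under weak tail conditions. Vardi et al. [14] show that smoothness matters for sample complexity under spectral norm bounds. Iterative filtering [15] handles contamination when a reference marginal is known, which is not the case here.

**Techniques.** Iterating a Poincaré inequality over derivatives appears in [16, 17], and polynomials with prescribed expected derivatives are classical Appell polynomials. Theorem 3 borrows the decomposition into regular polynomials from the Gaussian setting [18, 19], and an argument in the style of matrix Poincaré inequalities [20]. Deleting sparse cuts follows expander decomposition [21]. The neighbor search uses the low-rank idea of [22]. The hard cases build on the periodic neurons of Song et al. [23].

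## 6 Conclusion

For balanced classes at bounded distance, Euclidean expansion does two jobs. It propagates labels, and it makes smooth or flat networks of fixed depth and bounded spectral norms simple enough to compete with in polynomial time. It remains open whether gradient training of the network itself has a similar guarantee.

## References

[1] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR 2021.

[2] T. Cai, R. Gao, J. Lee, Q. Lei. A theory of label propagation for subpopulation shift. ICML 2021.

[3] H. Liu, J. Wang, M. Long. Cycle self-training for domain adaptation. NeurIPS 2021.

[4] N. Carlini. Poisoning the unlabeled dataset of semi-supervised learning. USENIX Security 2021.

[5] A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. ICML 2020.

[6] Y. Chen, C. Wei, A. Kumar, T. Ma. Self-training avoids using spurious features under domain shift. NeurIPS 2020.

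[7] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS 2022.

[8] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

[9] L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. Information and Inference, 2023.

[10] G. Chandrasekaran, A. Klivans, L. L. Lee, K. Stavropoulos. Learning neural networks with distribution shift: efficiently certifiable guarantees. arXiv:2502.16021.

[11] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.

[12] Y. Ren, Z. Wang, J. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.

[13] F. Koehler, B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371.

[14] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS 2022.

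[15] A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. 2025.

[16] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. Probability Theory and Related Fields, 2015.

[17] P. Kothari, J. Steinhardt. Better agnostic clustering via relaxed tensor norms. 2017.

[18] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. FOCS 2012.

[19] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.

[20] D. Huang, J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. Bernoulli, 2021.

[21] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. JACM, 2004.

[22] W. Fernandez de la Vega, R. Kannan, M. Karpinski, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC 2005.

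[23] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.

[24] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

## A Details in Section 4

The letter $C$ and the word *bounded* refer to constants that do not depend on the dimension, the widths, or the particular distribution or sample. Neighborhoods of Borel sets are measurable for completed measures. When we apply expansion to the complement of such a neighborhood, we apply it to a Borel subset of the same measure.

### A.1 An Expanding Core

**Lemma 1.** Suppose Assumptions 1 and 2 hold with $q\le\frac1{16}$. There are sets $C_i$ with $\mu_i(C_i)\ge1-q$ such that the law $\nu$ of $x$ under $\mu$, conditioned on $x\in C_y$, satisfies

$$\nu(\mathcal N_r(A)\setminus A)\ge\epsilon_0\,\nu(A)\qquad\text{whenever }\nu(A)\le\tfrac34.$$

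*Proof.* We first check that $\mu_i(\mathcal N(A)\setminus A)\ge\frac\epsilon6\mu_i(A)$ whenever $q<\mu_i(A)\le\frac34$. Only the case $\mu_i(A)>\frac12$ and $\mu_i(\mathcal N(A)\setminus A)<\frac18$ needs an argument. There, $A'=\mathcal N(A)^c$ has mass in $(\frac18,\frac12)$. Also $\mathcal N(A')\setminus A'\subseteq\mathcal N(A)\setminus A$, so the latter set has mass at least $\epsilon/8$.

Call $U$ *sparse* if $\mu_i(U)\le\frac34$ and $\mu_i(\mathcal N(U))\le(1+\frac\epsilon{12})\mu_i(U)$. Sparse sets have mass at most $q$. The empty set is sparse, and so is any increasing countable union of sparse sets. Greedy exhaustion therefore gives a sparse $U$ with no sparse superset of larger mass. Put $C_i=U^c$ and $\nu_i=\mu_i(\cdot\mid C_i)$.

If $A\subseteq C_i$ and $0<\mu_i(A)\le\frac12$, then $U\cup A$ is not sparse. Its outer boundary lies in the union of $\mathcal N(U)\setminus U$ and $(\mathcal N(A)\cap C_i)\setminus A$. Hence

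$$\nu_i(\mathcal N(A)\setminus A)\ge\tfrac\epsilon{12}\nu_i(A)\qquad\text{whenever }\nu_i(A)\le\tfrac12.$$

Now let $\nu(A)\le\frac34$, $E=\mathcal N_r(A)\setminus A$ and $A'=\mathcal N_r(A)^c$. In each class, $\min\{\nu_i(A),\nu_i(A')\}\le\frac{12}\epsilon\nu_i(E)$.

If $A$ attains this minimum in every class, then $\nu(A)\le\frac{12}\epsilon\nu(E)$. If $A'$ does, then $\frac14\le\nu(A'\cup E)\le\frac{13}\epsilon\nu(E)$.

Otherwise $A$ attains it in a class $i$ and $A'$ in another class $j$. Under the coupling of Assumption 2, the event $\{x\in C_i,\ x'\in C_j,\ |x-x'|\le D\}$ has probability at least $\frac12-4q\ge\frac14$. On this event we cannot have both $x\in A'$ and $x'\in A$. Since $P_i\le2\mu_i$ and each class has $\nu$-weight at least $\beta/2$,

$$\tfrac14\le2\nu_i(A\cup E)+2\nu_j(A'\cup E)\le\tfrac{52}{\epsilon\beta}\nu(E).$$

In all three cases $\nu(E)\ge\epsilon_0\nu(A)$. ∎

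### A.2 Proof of Theorem 2

Write $\|\cdot\|_s$ for $\|\cdot\|_{s,\nu}$. These norms satisfy Hölder's and Minkowski's inequalities. In particular, for $s\ge2$,

$$\Big\|\big(\textstyle\sum_jG_j^2\big)^{1/2}\Big\|_s^2\le\sum_j\|G_j\|_s^2.\tag{2}$$

**Lemma 2.** Let $\kappa=2+9r/\epsilon_0$ and $s\ge1$. Let $G(x,\zeta)$ be a polynomial in the inputs, preactivations and activations of a network in $\mathcal F(L,B,\sigma)$. Then

$$\|G-\mathbb EG\|_s\le\kappa s\,\|\nabla_{x,\zeta}G\|_s.$$

*Proof.* First let $g$ be a $C^1$ function of $x$ alone, with median $m$. Put $g_T=\min\{(g-m)_+,T\}$ and $\omega(x)=r\sup_{\mathcal N_r(x)}|\nabla g|$. Since $\mathcal N_r(\{g_T>t\})\subseteq\{g_T+\omega>t\}$, expansion gives

$$\nu(g_T+\omega>t)\ge(1+\epsilon_0)\,\nu(g_T>t)\qquad(t\ge0).$$

Integrating against $st^{s-1}dt$ gives $\|g_T\|_{L^s}+\|\omega\|_{L^s}\ge(1+\epsilon_0)^{1/s}\|g_T\|_{L^s}$. Thus $\|g_T\|_{L^s}\le2s\|\omega\|_{L^s}/\epsilon_0$. Let $T\to\infty$, repeat for $-g$, and replace the median by the mean. Taking the local supremum adds at most $\|\omega\|_{L^s}$. We obtain $\|g-\mathbb Eg\|_s\le(9rs/\epsilon_0)\|\nabla g\|_s$.

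For each $x$, almost surely no ReLU has zero preactivation, so $G$ is $C^1$ near $(x,\zeta)$. Locally in $x$, the Lipschitz constant of $G$ grows at most polynomially in $|\zeta|$. By dominated convergence, $g=\mathbb E_\zeta G$ is $C^1$ with $\nabla g=\mathbb E_\zeta\nabla_xG$.

The Maurey–Pisier inequality [24] states that, at each $x$, $\|G-g\|_{L^s(\zeta)}\le\frac\pi2\sqrt s\,\|\nabla_\zeta G\|_{L^s(\zeta)}$. Adding the two bounds proves the lemma. ∎

**Lemma 3 (Bernstein).** Fix $a,\tau,J>0$. For every $J$-Lipschitz $\chi:\mathbb R\to[-1,1]$, some polynomial $\psi$ satisfies $|\chi(t)-\psi(t)|\le\tau e^{a|t|}$ for all $t$. It can be chosen from a finite list that depends only on $a,\tau,J$.

*Proof.* The functions $\psi(t)e^{-a|t|}$ are dense in $C_0(\mathbb R)$. Indeed, if a finite signed measure $\lambda$ annihilates them, then $e^{-a|t|}\lambda$ has an exponential moment and all its moments vanish. Its Fourier transform is analytic in a strip and hence zero, so $\lambda=0$. The functions $\chi(t)e^{-a|t|}$ form a precompact set by Arzelà–Ascoli, so a finite list suffices. ∎

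The *profile* of a polynomial $F$ at a random vector $h$ is the sequence $(\mathbb E\nabla^mF(h))_{m\ge0}$. Put

$$[F]_h^2=\sum_{m\ge0}|\mathbb E\nabla^mF(h)|^2.$$

The map from coefficients to profiles is triangular. So any finite sequence of symmetric tensors of orders $0,1,\dots$ is the profile of exactly one polynomial. Note that $\sum_j[\partial_jF]_h^2\le[F]_h^2$.

Every preactivation vector $u$ is $\bar B$-Lipschitz in $(x,\zeta)$, where $\bar B=(B+1)^L$. The next lemma removes the dependence on width.

**Lemma 4.** Let $h_j=\varphi_j(u_j)$ be a layer, and let $\tilde h_j=\psi_j(u_j)$ for polynomials $\psi_j$. Suppose

$$\|(\varphi_j'-\psi_j')(u_j)\|_{s_0}\le\tau\le1\qquad\text{for all }j.$$

For $F$ of degree at most $t$, let $\tilde F$ be the polynomial whose profile at $\tilde h$ equals the profile of $F$ at $h$. If $s\ge2$ and $2^ts\le s_0$, then

$$\|\tilde F(\tilde h)\|_s\le C[F]_h,\qquad\|F(h)-\tilde F(\tilde h)\|_s\le C\tau[F]_h,$$

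where $C$ depends only on $t,s_0,\kappa,\bar B$.

*Proof.* We use induction on $t$. The case $t=0$ is immediate. By construction, $\mathbb E\tilde F(\tilde h)=\mathbb EF(h)$ and $\partial_j\tilde F=\widetilde{\partial_jF}$. Lemma 2, the chain rule and (2) give

$$\|\tilde F(\tilde h)\|_s\le|\mathbb EF(h)|+\kappa s\bar B\Big(\sum_j\|\psi_j'(u_j)\,\partial_j\tilde F(\tilde h)\|_s^2\Big)^{1/2},$$

$$\|F(h)-\tilde F(\tilde h)\|_s\le\kappa s\bar B\Big(\sum_j\|\varphi_j'(u_j)\,\partial_jF(h)-\psi_j'(u_j)\,\partial_j\tilde F(\tilde h)\|_s^2\Big)^{1/2}.$$

By Hölder's inequality and induction, the $j$th norm in the first sum is at most $2\|\partial_j\tilde F(\tilde h)\|_{2s}\le C[\partial_jF]_h$. The $j$th norm in the second is at most

$$\|\partial_jF(h)-\partial_j\tilde F(\tilde h)\|_{2s}+\tau\|\partial_j\tilde F(\tilde h)\|_{2s}\le C\tau[\partial_jF]_h.$$

Now use $\sum_j[\partial_jF]_h^2\le[F]_h^2$. ∎

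*Proof of Theorem 2.* Subtracting a constant, assume $\mathbb Ef=0$. Then $f=F_L(h^L)$ for an affine $F_L$ with $[F_L]_{h^L}\le B$.

Suppose $F=F_l$ has bounded degree $t$ and bounded $[F]_{h^l}$. We construct $F_{l-1}$ with bounded degree and bounded $[F_{l-1}]_{h^{l-1}}$ such that

$$\|\mathbb E_\zeta F_l(h^l)-\mathbb E_\zeta F_{l-1}(h^{l-1})\|_2\le\delta/L.\tag{3}$$

Write $u=u^l$ and $h=h^l$. Set $s_0=2^{t+1}$, and choose $\tau$ so that the second bound in Lemma 4 is at most $\delta/L$.

*Replacing the activations.* Lemma 2 gives $\|u_j-\mathbb Eu_j\|_s\le\kappa\bar Bs$ for all $s\ge1$. With $a=1/(2e\kappa\bar Bs_0)$, summing the exponential series gives $\|e^{a|u_j-\mathbb Eu_j|}\|_{s_0}\le2$.

For a smooth unit, apply Lemma 3 to $\varphi_j'(\cdot+\mathbb Eu_j)$. For a ReLU unit, first replace $\varphi_j'$ by a linear ramp on $[-w,w]$. At every input, $u_j$ has a density bounded by $1/(\sigma\sqrt{2\pi})$, so this costs at most $(w/\sigma)^{1/s_0}$. Take $w$ small and apply Lemma 3 to the shifted ramp.

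In both cases we obtain $\psi_j$ satisfying the hypothesis of Lemma 4, with $\psi_j'(\cdot+\mathbb Eu_j)$ in a fixed finite list. Thus $G(u)=\tilde F((\psi_j(u_j))_j)$ has bounded degree, and $\|F(h)-G(u)\|_2\le\delta/L$.

*Bounding the new profile.* By the chain rule, $\partial_{j_1}\cdots\partial_{j_m}G$ is a sum over partitions of $\{1,\dots,m\}$. A partition with $b$ blocks contributes only if the index is constant on each block. If these indices are $i_1,\dots,i_b$, its term is $\partial_{i_1}\cdots\partial_{i_b}\tilde F(\tilde h)$ times a product of $b$ derivatives of the $\psi_i$.

That product has bounded $L^2$ norm. By Cauchy–Schwarz and Lemma 4, the contribution of this partition to $\mathbb E\nabla^mG(u)$ has squared norm at most

$$C\sum_{i_1,\dots,i_b}[\partial_{i_1}\cdots\partial_{i_b}F]_h^2\le C[F]_h^2.$$

So $[G]_u$ is bounded.

*Passing through the weights.* Put $F_{l-1}(z)=\mathbb E_{\zeta^l}G(W^lz+b^l+\sigma^l\odot\zeta^l)$. Since $\zeta^l$ is independent of $h^{l-1}$,

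$$\mathbb E\nabla^mF_{l-1}(h^{l-1})=\big((W^l)^\top\big)^{\otimes m}\,\mathbb E\nabla^mG(u).$$

Hence $[F_{l-1}]_{h^{l-1}}\le B^{\deg G}[G]_u$. Jensen's inequality gives (3).

Take $p=F_0$ and sum (3) over the layers. To bound $\mathbb E_\nu\Gamma p$, apply the first bound of Lemma 4, with $u=x$ and identity activations, to each partial derivative of $p$. ∎

### A.3 Proof of Theorem 3

Here $\|\cdot\|_s$ means $\|\cdot\|_{s,S}$, and $[p]$ is the profile norm at a uniformly random $x\in S$. We use the certificate only on polynomials of bounded degree, and choose $k$ last to exceed all these degrees.

Let $X=x+Z$, with $Z$ an independent standard Gaussian. Every polynomial $p$ equals $\mathbb E_ZF(\cdot+Z)$ for a unique polynomial $F$ of the same degree, which we call its *lift*. The profile of $F$ at $X$ is the profile of $p$ at $x$. The Hermite expansion gives

$$\mathbb E_ZF(x+Z)^2=\sum_{m\ge0}\frac{|\nabla^mp(x)|^2}{m!},\qquad\mathbb E_Z|\nabla F(x+Z)|^2=\Gamma p(x).$$

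Put $\Lambda'=\Lambda+1$. The law of total variance and the certificate imply

$$\mathrm{Var}\,F(X)\le\Lambda'\,\mathbb E|\nabla F(X)|^2.\tag{4}$$

Taylor's formula and Cauchy–Schwarz, as in (1), give

$$\|p\|_s\le e^{r^2/2}\|F(X)\|_{L^s}\qquad(s\ge2).\tag{5}$$

If $F$ is centered and $s\ge4$ is a power of two, apply (4) to $F^{s/2}$. Hölder's inequality yields $\|F\|_{L^s}^2\le\|F\|_{L^{s/2}}^2+\frac14\Lambda's^2\|\nabla F\|_{L^s}^2$. Iterating, for powers of two $s\ge2$,

$$\|F-\mathbb EF\|_{L^s}\le\sqrt{\Lambda'}\,s\,\|\nabla F\|_{L^s}.\tag{6}$$

Induction on the degree, as in Lemma 4, now gives

$$\|\nabla^mF\|_{L^s}\le C(s,\deg p,\Lambda)\,[p]\qquad(m\ge0).\tag{7}$$

For bounded degrees, $[p]^2$ and $\mathcal E_S(p)$ are therefore comparable. The Leibniz rule and Cauchy–Schwarz also give $[pp']\le C[p][p']$.

A *flattening* of a symmetric tensor of order $m$ is the matrix obtained by using $a$ indices for rows and $m-a$ for columns, where $1\le a<m$. Call the tensor *$\tau$-regular* if all its flattenings have spectral norm at most $\tau$.

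**Lemma 5.** Fix $t\ge1$ and $R_2$. There is $C_1=C_1(t,R_2,\Lambda,r)$ such that, for every $s_0$, some $\tau>0$ has the following property. If $u$ has profile $(0,\dots,0,\mathsf T)$, where $\mathsf T$ has order $t$, is $\tau$-regular and satisfies $|\mathsf T|\le R_2$, then

$$\|u\|_s\le C_1s\qquad\text{for }1\le s\le s_0.$$

*Proof.* We may take $s_0\ge2$ to be a power of two. Let $U$ be the lift of $u$. By (5) and (6), it suffices to bound $\|\nabla U\|_{L^{s_0}}$ independently of $s_0$. This is immediate for $t=1$, so let $t\ge2$.

For $2\le m\le t$, let $\theta_m$ be the maximum of $\mathbb E|VV^\top|^2$ over flattenings $V$ of $\nabla^mU(X)$. Then $\theta_t\le\tau^2R_2^2$.

Let $m<t$, so that $\mathbb EV=0$. Let $V_1$ and $V_2$ be the horizontal and vertical concatenations of $\partial_1V,\dots,\partial_dV$. Both are flattenings of $\nabla^{m+1}U$. Applying (4) to the entries of $V^\top z$, for each fixed $z$, gives

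$$0\preceq\mathbb EVV^\top\preceq\Lambda'\,\mathbb EV_1V_1^\top.$$

Applying (4) to the entries of $VV^\top$ gives

$$\mathbb E|VV^\top-\mathbb EVV^\top|^2\le4\Lambda'\,\mathbb E\langle V_2^\top V_2,V^\top V\rangle\le4\Lambda'\sqrt{\theta_m\theta_{m+1}}.$$

Thus $\theta_m\le\Lambda'^2\theta_{m+1}+4\Lambda'\sqrt{\theta_m\theta_{m+1}}$, which implies $\theta_m\le18\Lambda'^2\theta_{m+1}$. So $\theta_2\le C\tau^2$.

Let $Y=|\nabla U(X)|^2$. By (4) and (7),

$$\mathrm{Var}\,Y\le4\Lambda'\,\mathbb E|\nabla^2U\,\nabla U|^2\le4\Lambda'\sqrt{\theta_2\,\mathbb EY^2}\le C\tau.$$

Cauchy–Schwarz and (7) then give $\mathbb E|Y-\mathbb EY|^{s_0}\le C(s_0)\sqrt\tau$. For small $\tau$ we get $\|Y\|_{L^{s_0}}\le\mathbb EY+1$, and the bound on $\mathbb EY$ does not depend on $s_0$. ∎

*Proof of Theorem 3.* We use induction on $t$, for all $\Psi,R_1,s,\delta$ at once. The case $t=0$ is trivial.

*Reduction to exponentials.* By (5), (7) and Markov's inequality, outside an arbitrarily small fraction of $S$, the vector $(p_1,\dots,p_M)$ stays in a fixed cube throughout $\mathcal N_r(x)$. By Fejér's theorem, $\Psi$ can be approximated uniformly on that cube by a trigonometric polynomial bounded by $\sup|\Psi|$. It therefore suffices to approximate $e^{\mathrm ip}$ to any accuracy $\delta$, for $p$ of degree at most $t$ with $[p]\le R_2$.

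*The regular part.* Take $C_1$ from Lemma 5 and put $a=1/(2eC_1)$. By Lemma 3, some complex polynomial $\psi$ satisfies

$$|e^{\mathrm iz}-\psi(z)|^{2s}\le\delta^{2s}e^{a|z|}\qquad(z\in\mathbb R).$$

The left side grows polynomially. So for some $s_0$ it is at most $2\delta^{2s}\sum_{j\le s_0}(a|z|)^j/j!$ for all $z$. Indeed, one high power dominates outside a compact set, and the series converges uniformly on that set.

Take $\tau$ from Lemma 5 for this $s_0$. Every $u$ as in that lemma satisfies

$$\|e^{\mathrm iu}-\psi(u)\|_{2s}^{2s}\le2\delta^{2s}\sum_j(eaC_1)^j\le4\delta^{2s}.\tag{8}$$

*The decomposition.* Start from $\mathsf T=\nabla^tp$. Suppose a flattening has a singular value above $\tau$. Its unit singular vectors are symmetric tensors $\mathsf A,\mathsf B$ of orders below $t$. Subtracting $\tau\,\mathrm{Sym}(\mathsf A\otimes\mathsf B)$ from $\mathsf T$ lowers $|\mathsf T|^2$ by at least $\tau^2$. After at most $R_2^2/\tau^2$ steps, the remainder $\mathsf T'$ is $\tau$-regular.

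Let $u$ have profile $(0,\dots,0,\mathsf T')$. Each subtracted tensor equals $\nabla^t(a_jb_j)$, where $a_j$ and $b_j$ have profiles that are bounded multiples of $(0,\dots,0,\mathsf A)$ and $(0,\dots,0,\mathsf B)$. Hence

$$p=u+\sum_ja_jb_j+c,$$

where $a_j,b_j,c$ have degree below $t$ and bounded profile norms.

By induction, $\exp\big(\mathrm i(\sum_ja_jb_j+c)\big)$ is within $\delta$ of a polynomial $p'$ in $\|\cdot\|_{2s}$, with bounded degree and norm. By (8) and Hölder's inequality,

$$\|e^{\mathrm ip}-\psi(u)p'\|_s\le3\delta+2\delta^2.$$

The polynomial $\psi(u)p'$ has bounded degree and norm. Rescaling $\delta$ completes the induction. ∎

### A.4 Proof of Theorem 1

We may assume $q+\eta\le\frac1{60}$, since the bound is otherwise trivial. Set

$$\delta_1=\frac{\epsilon\delta}{300},\qquad\alpha=q+\eta+\delta_1\le\frac1{50},\qquad\delta'=\frac{\epsilon_0\delta_1}8,\qquad\rho=2\kappa\sqrt{d/\delta'}.$$

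Take $\nu$ and $C_i$ from Lemma 1. Let $\lambda=\mu(x\in C_y)\ge1-q$ and $\bar x=\mathbb E_\nu x$. Lemma 2 gives $\mathbb E_\nu|x-\bar x|^2\le4\kappa^2d$, so $\nu(|x-\bar x|>\rho)\le\delta'$.

Call an example *good* if it is clean, $x\in C_y$, and $|x-\bar x|\le\rho$.

**Lemma 6.** For any fixed $k$ and a sufficiently large $n=d^{O(1)}$, with probability $0.99$, Steps 1 and 2 end with a $(k,\Lambda)$-certified $S$ of diameter at most $4\rho$. It contains at least $(1-5\alpha)n$ good examples and at most $\alpha n$ others.

*Proof.* Let $H=4\sum_{m=1}^k(4\rho)^{2m}=d^{O(1)}$. For $J\le2H$, consider any $J$ pairs $(A_j,A_j^+)$ of the form used in Step 2, and put

$$U=\bigcup_{j\le J}\Big(A_j\setminus\bigcup_{l<j}A_l^+\Big),\qquad U^+=\bigcup_{j\le J}A_j^+.$$

By (1), $\mathcal N_r(U)\subseteq U^+$. Since $A_t^+=\{p>t\}\cup\{e^{r^2}\Gamma p>(t-p)^2\}$, the sets $U$ and $U^+\setminus U$ are fixed Boolean combinations of $2J$ polynomial inequalities of degree at most $2k$. They form a class of VC dimension $d^{O(1)}$. So with probability $0.99$, for all such sets $E$ and for $E=\mathbb R^d$,

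$$\Big|\tfrac1n\#\{\text{good examples in }E\}-\lambda\nu(E)\Big|\le2\delta'.\tag{9}$$

In particular, there are at least $(1-\alpha)n$ good examples and at most $\alpha n$ others. The set $S_0$ kept in Step 1 contains every good example. Any two of its points are within $2\rho$ of a common point, so its diameter is at most $4\rho$.

*Each round deletes at least $|S|/H$ examples.* Taylor expansion at a point of $S$ with $\Gamma p\le1$ shows that $p^2\le H$ on $S$. Let

$$t_*=\inf\{t\ge0:S(A_t)<1/H\},\qquad G=\min\{p_+,t_*\}.$$

Then $\mathbb E_SG^2>\Lambda/2-1=36e^{r^2}/\epsilon_0^2$.

Suppose no $t<t_*$ satisfies the condition in Step 2. With $\omega=e^{r^2/2}\sqrt{\Gamma p}$, we get $S(G+\omega>t)\ge(1+\epsilon_0/2)S(G>t)$ for all $t\ge0$. Integrating as in Lemma 2 gives $\mathbb E_SG^2\le36e^{r^2}/\epsilon_0^2$, a contradiction.

*At most $4\alpha n$ examples are deleted in Step 2.* Suppose this holds before round $J$. Then $|S|\ge0.9n$ at the start of each round up to $J$, so $J\le2H$. Let $m=|S_0\cap U|/n$. Summing the condition in Step 2 over the rounds gives

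$$|S_0\cap(U^+\setminus U)|\le\tfrac{\epsilon_0}2mn.$$

The set $A_J$ contains at most half of the current sample. So $m\le4\alpha+(1+\eta)/2$, and (9) gives $\nu(U)\le\frac34$. By Lemma 1 and (9),

$$\epsilon_0(m-\alpha-2\delta')\le\epsilon_0\lambda\nu(U)\le\lambda\nu(U^+\setminus U)\le\tfrac{\epsilon_0}2m+2\delta'.$$

Hence $m\le2\alpha+8\delta'/\epsilon_0\le3\alpha$. The total deleted after round $J$ is at most $(1+\epsilon_0/2)mn\le4\alpha n$. ∎

Let $\bar\ell$ be the loss $\ell$ with both $\|p(x)-e_y\|_\infty$ and $\mathrm{osc}\,p(x)$ capped at 1. Then $\bar\ell\le\ell$ and $\bar\ell\le4/\epsilon$.

**Lemma 7.** For every continuous $p$, $\mathrm{Err}_Q(p)\le2\,\mathbb E\bar\ell(p,z)+2q$, where $z$ is a clean example.

*Proof.* Fix a class $i$. For $t\in(0,\frac12)$, the set $E_t=\{\|p-e_i\|_\infty>t\}$ contains every point not assigned to class $i$. Let $\partial E_t$ be the set of $x$ for which $\mathcal N(x)$ meets both $E_t$ and its complement. By Assumption 1,

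$$Q_i(E_t)-P_i(E_t)\le2\min\{\mu_i(E_t),\mu_i(E_t^c)\}\le2q+\tfrac2\epsilon\mu_i(\partial E_t).$$

Moreover, $\int_0^{1/2}\mathbb I(x\in\partial E_t)\,dt\le\min\{1,\mathrm{osc}\,p(x)\}$. Integrate over $t$ and average over the classes. ∎

**Lemma 8.** For fixed $k$ and $R$, Step 3 can be run in time $d^{O(1)}$, with constant $T$, so that $L_S(\hat p)\le\min_{\mathcal E_S(p)\le R}L_S(p)+\delta_1$.

*Proof.* Fix an example $x$ and a coordinate $p_i$. View each $\nabla^mp_i(x)$, for $m\ge1$, as a $d\times d^{m-1}$ matrix $V_m$. Put $\theta^2=\sum_m|V_m|^2\le k!\,\Gamma p_i(x)$. Let $\Pi$ project onto the eigenvectors of $\sum_mV_mV_m^\top$ with eigenvalue above $\tau^2\theta^2$. Its rank is at most $\tau^{-2}$.

For $|v|\le\xi$, replacing $v$ by $\Pi v$ one factor at a time gives

$$\big|\langle\nabla^mp_i(x),\,v^{\otimes m}-(\Pi v)^{\otimes m}\rangle\big|\le m\xi^m\tau\theta.$$

Also, $p_i$ is $C\theta$-Lipschitz on $\mathcal N(x)$. Searching a net of constant size in the range of $\Pi$, for each $i$, therefore finds $i,x',x''$ with

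$$p_i(x')-p_i(x'')\ge\mathrm{osc}\,p(x)-C\tau\sqrt{\Gamma p(x)}.$$

Freeze these choices, together with the maximizing coordinate and sign in each source term. This gives an affine function that is at most $L_S$ everywhere and within $C\tau\sqrt R$ of $L_S$ at the current iterate. By (1), its slope in the norm $\sqrt{\mathcal E_S}$ is bounded. Its gradient is found by solving one linear system.

Projected gradient descent on these affine functions, with step size of order $\sqrt{R/T}$, has average regret at most $C\sqrt{R/T}$. By convexity, $\hat p$ is within $C\sqrt R\,(\tau+T^{-1/2})$ of optimal. Choose $\tau$ small and $T$ large. ∎

*Proof of Theorem 1.* Fix $f$ with $\mathcal L(f)\le\mathrm{OPT}+\delta_1$. Note that $K\le1/\beta$.

*A bounded comparator.* Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. Define

$$g_{\zeta,i}=\chi\Big(\sum_{j\ne i}\chi\big((f_{\zeta,i}-f_{\zeta,j})/\gamma\big)-K+2\Big),\qquad g=\mathbb E_\zeta g_\zeta\in[0,1]^K.$$

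We have $g_\zeta(x)=e_i$ whenever $\mathcal M(f_\zeta(x),i)\ge\gamma$. By convexity, $\mathbb E\ell(g,z)\le\mathcal L(f)$. Since $\chi/6$ is a smooth unit, each $g_{\zeta,i}$ is a network with $L+2$ hidden layers and bounded spectral norms.

*A polynomial on the core.* Let $\delta_2=\epsilon\delta_1/(612K)$. Theorem 2 gives a tuple $p^0$ of bounded degree $k_0$, with $\|g_i-p_i^0\|_{2,\nu}\le\delta_2$ and $\mathbb E_\nu(|p^0|^2+\Gamma p^0)\le C$. By Markov's and Hoeffding's inequalities, with probability $0.97$,

$$\frac1n\sum_{\rm good}\sum_i\sup_{\mathcal N(x)}|g_i-p^0_i|\le100K\delta_2,\qquad\frac1n\sum_{\rm good}\big(|p^0|^2+\Gamma p^0\big)\le C,\qquad\frac1n\sum_{\rm clean}\ell(g,z)\le\mathcal L(f)+\delta_1.\tag{10}$$

Let $S$ be as in Lemma 6, for any $k\ge k_0$. We bound $\mathbb E_S|\nabla^mp^0|^2$ by downward induction on $m$. The certificate, applied entrywise, bounds the total variance of $\nabla^mp^0$ on $S$ in terms of the higher derivatives. Good examples form at least half of $S$, and on them $\nabla^mp^0$ has bounded mean square by (10). So its mean on $S$ is also bounded. Thus $\mathcal E_S(p^0)\le R_1$, where $R_1$ does not depend on $k$.

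*A polynomial on all of $S$.* Apply Theorem 3 to each $p_i^0$, with $\Psi(t)=\min\{1,t_+\}$, $s=2$ and accuracy $\delta_2$, and take real parts. This fixes the constants $k\ge k_0$ and $R$ of the algorithm. The choice is not circular, because $\Lambda$, $k_0$ and $R_1$ do not depend on $k$. We obtain a tuple $p^1$ with $\mathcal E_S(p^1)\le R$ and $\|\Psi(p_i^0)-p_i^1\|_{2,S}\le\delta_2$.

For any two functions,

$$|\ell(p,z)-\ell(p',z)|\le\tfrac6\epsilon\sum_i\sup_{\mathcal N(x)}|p_i-p_i'|.$$

Truncation does not increase the distance to $g$, and $\ell(\Psi(p^0),z)\le4/\epsilon$ for every example. By (10) and Lemma 8,

$$L_S(\hat p)\le L_S(p^1)+\delta_1\le\mathrm{OPT}+4\alpha/\epsilon+4\delta_1.$$

*Generalization.* At some point of $S$ we have $|\hat p|^2+\Gamma\hat p\le R$, and this point is within $5\rho$ of $\bar x$. So the Taylor coefficients of $\hat p$ at $\bar x$ lie in a fixed ball whose radius and dimension are $d^{O(1)}$.

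For $|x-\bar x|\le\rho$, the bounded loss $\bar\ell$ is $d^{O(1)}$-Lipschitz in these coefficients. Take a net and apply Hoeffding's inequality, with $n=d^{O(1)}$ large enough. With probability $0.99$, the clean sample mean of $\bar\ell\cdot\mathbb I(|x-\bar x|\le\rho)$ is within $\delta_1$ of its expectation, uniformly over this ball of coefficients.

The region $|x-\bar x|>\rho$ has $\mu$-mass at most $\alpha$, and at most $5\alpha n$ clean examples are missing from $S$. Hence

$$\mathbb E\bar\ell(\hat p,z)\le L_S(\hat p)+24\alpha/\epsilon+\delta_1\le\mathrm{OPT}+28\alpha/\epsilon+5\delta_1.$$

Lemma 7 gives $\mathrm{Err}_Q(\hat p)\le2\,\mathrm{OPT}+58(q+\eta)/\epsilon+66\delta_1/\epsilon$, which implies the stated bound. The total failure probability is at most $0.05$, and every step takes time $d^{O(1)}$. ∎

### A.5 Proof of Theorem 4

We treat both families together, using $c=1$ for the first and $c=2$ for the second. Let $\varphi$ be the ReLU if $c=1$. If $c=2$, let $\varphi(t)=t_+^2/2$ for $t\le1$ and $\varphi(t)=t-\frac12$ for $t>1$, which is a smooth unit.

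Let $g$ be the 1-periodic function given on $[-\frac12,\frac12]$ by $1-4|t|$ if $c=1$, and by $8t(1-2|t|)$ if $c=2$. In both cases $|g|\le1$, $g$ is 8-Lipschitz, and $g(t+\frac12)=-g(t)$.

**The distributions.** Let $N$ be large, $\lambda=N^{-3}$ and $m=\lambda^{-2c}$. Draw $y\in\{\pm1\}$ uniformly, and draw $m$ Continuous LWE samples $(a_j,b_j)$ with secret $v$. The input is

$$x=(x_0,a_1,z_1,\dots,a_m,z_m),\qquad z_j=y\lambda g(b_j).$$

The coordinate $x_0$ is uniform on $y\cdot[1,3]$ in the source and on $[-1,1]$ in the target. Thus $d=1+m(N+1)$, and $x_0$ separates the source.

Using the same $(a_j,b_j)$ for both labels and shifting $x_0$ couples the source classes within distance $4+2\lambda\sqrt m$. This equals 6 if $c=1$, and is at most $d^{1/4}$ if $c=2$.

Under $\mu_y$, the coordinate $x_0$ is uniform on an interval of length 4. So $\mu_y$ is the image of a standard Gaussian under a 2-Lipschitz map. Let $\Phi$ be the normal distribution function. Gaussian isoperimetry and the log-concavity of $\Phi$ give, for $\mu_y(A)\le\frac12$,

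$$\mu_y(\mathcal N(A))\ge\Phi\big(\Phi^{-1}(\mu_y(A))+\xi/2\big)\ge2\Phi(\xi/2)\,\mu_y(A).$$

Assumption 1 therefore holds with $q=0$ and $\epsilon=2\Phi(\xi/2)-1$.

**The network.** Put $u_j=\sqrt N\langle v,a_j\rangle$. With probability at least $1-2me^{-N/2}$, all $|u_j|\le N$.

On $[-N,N]$, the function $g$ is an affine function of slope at most 8 in absolute value, plus a combination of the $4N$ functions $(u-t)_+^c$ with $t\in\frac12\mathbb Z\cap[-N,N)$. The coefficients of this combination are at most 32 in absolute value. Also, $\varphi(\frac12+w)-\varphi(\frac12-w)=2w/c$ for $|w|\le\frac12$.

For each $j$, let the first layer contain the units

$$\varphi\Big(\frac{u_j-t}{2N}\Big),\qquad\varphi\Big(\frac12\pm\frac{u_j}{2N}\Big),\qquad\varphi\Big(\frac12\pm z_j\Big).$$

Its weight matrix has spectral norm at most 2. Both $z_j$ and $s_j=\lambda g(u_j)$ are affine functions of these units, with weight norms at most $\sqrt2$ and $O(\lambda N^{5/2})=o(1)$ respectively.

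The second layer contains the four units $\varphi(\pm z_j\pm s_j)$ for each $j$. Its weight matrix is block diagonal, with spectral norm at most 4. The logits are $(F,0)$, where

$$F(x)=\frac1{\sqrt m}\sum_j\big(|z_j+s_j|^c-|z_j-s_j|^c\big).$$

The output weights have norm $2c\le4$. When all $|u_j|\le N$,

$$yF(x)=\frac1m\sum_j\big(|g(b_j)+g(u_j)|^c-|g(b_j)-g(u_j)|^c\big).$$

The right side is an average of independent bounded terms. As $N\to\infty$, the noise $e_j$ tends to zero and $u_j\bmod1$ tends to the uniform distribution. The mean of each term therefore tends to $2^c\int_0^1|g|^c\ge1$.

Hence $yF(x)\ge\frac12$ with probability $1-o(1)$ on both domains. Since $F$ is 64-Lipschitz, $\gamma=\frac14$ and $\xi=\frac1{256}$ give $\mathcal L(f)=o(1)$.

**The reduction.** Given samples from either distribution in Assumption 3, we can build source and target examples without knowing $v$. Run the learner on them. Then estimate its error on a large constant number of fresh target examples, whose labels we chose, and accept if the estimate is below $0.495$.

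On Continuous LWE samples, a successful learner makes us accept with probability at least $0.6$. If the $b_j$ are uniform, then $g(b_j)$ is symmetric, so the target input is independent of $y$. Every classifier then has error at least $\frac12$, and we accept with probability at most $0.1$. This contradicts Assumption 3. ∎

## B Limitations and Future Directions

We do not track the exponent in Theorem 1. It comes from repeated weighted approximation and is far too large for practice, so we report no experiments.

CertST outputs a polynomial classifier, and Theorem 1 makes no claim about gradient training of CST. Our notion of flatness averages over bias perturbations, whereas the sharpness-aware training in [3] uses worst-case weight perturbations.

The statistical bound of [3] holds in any metric and has the term $2q$. Ours is Euclidean and has a term of order $q/\epsilon$. We do not know whether efficient algorithms must lose this factor.
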